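\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pro}{\mathcal{P}_2(\R^d)}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Tan}{\mathrm{Tan}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dr}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Directional viscosity solutions for the Mortensen observer\\ on the space of probability measures}
\author{Claude}
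\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mortensen observer on $\Pro$ minimizes a value function. Morange showed that this function is a viscosity solution of a Hamilton-Jacobi-Bellman equation for a class of discontinuous observation costs, and obtained uniqueness for Lipschitz costs. We prove existence and uniqueness, among solutions bounded from below, for nonnegative, locally bounded costs which are weakly lower semicontinuous, jointly in time and measure, and upper semicontinuous along smooth displacements. The initial cost is nonnegative and weakly lower semicontinuous. The drift is weakly continuous, has linear growth and may be nonlocal. Our solutions are the continuous geometric viscosity solutions which satisfy the subsolution inequality on a larger, directional, superdifferential. The result applies to the total variation and Hellinger distances to an observed density. A stronger notion of solution is necessary: for the total variation cost, we construct a continuum of Lipschitz solutions with the same initial datum, in both the usual geometric sense and the Hilbertian sense.
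\end{abstract}

\tableofcontents

\section*{Introduction}

Minimum-energy filtering, introduced in \cite{Mor68}, estimates the state of a system by looking for the least disturbance which explains the observations. The estimate minimizes a value function, and this function is propagated by a Hamilton-Jacobi-Bellman (HJB) equation. Morange \cite{Mor26} recently carried this construction over to states which are probability measures. His main result \cite[Theorem 3.9]{Mor26} says that the value function is a viscosity solution in the geometric sense of \cite{GNT08}. It allows discontinuous observation costs: they need only be weakly lower semicontinuous, bounded on bounded sets, and upper semicontinuous along smooth displacements. His comparison principle \cite[Theorem 3.15]{Mor26}, on the other hand, is for Lipschitz costs.
\medbreak
The gap between these two classes contains natural examples. When a density is observed, one often measures the mismatch in the total variation or the Hellinger distance. These costs belong to the first class. They are maximal at every finitely supported measure, so their upper semicontinuous envelope for the Wasserstein distance is constant.
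\medbreak
First order HJB equations on the Wasserstein space have been studied by geometric methods \cite{GNT08,HK15,Jim24}, by metric methods \cite{AF14}, and through Lions' lift to a Hilbert space \cite{GT19,JMQ23,Ber23}. The closest uniqueness result that we know is due to Bertucci and Lions \cite{BL26}, who treat unbounded solutions for convex Hamiltonians and a continuous source term. Continuity is tied to the method. Doubling the variables compares a subsolution for an upper semicontinuous source with a supersolution for a lower semicontinuous one, as in \cite[Theorem 3.1]{BC25}. For the costs above, passing to the upper envelope erases the observation.
\medbreak
Discontinuous sources are better understood in finite dimension, see \cite{NS95,Sor02}. In metric spaces, uniqueness for discontinuous eikonal equations is known for Monge solutions \cite{LSZ23}. That notion replaces the gradient by a slope relative to the optimal cost of the control problem itself. We look instead for a characterization by inequalities on gradients, in which the cost is evaluated only at the point under consideration.
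\medbreak
Our first contribution, Theorem \ref{MAIN}, is such a characterization for the discontinuous costs of \cite[Theorem 3.9]{Mor26}. Lower semicontinuity is understood jointly in time and measure, which is already needed for existence (Remark \ref{JOINT}). We keep the geometric notion of supersolution. We ask subsolutions to be continuous and to satisfy the usual inequality on the superdifferential of G\^ateaux type defined by smooth displacements. The value function is then the only solution which is bounded from below and has the prescribed initial trace. The theorem also replaces the Lipschitz drift of \cite[Section 4]{Mor26} by a weakly continuous, possibly nonlocal, drift of linear growth. To our knowledge, no earlier comparison principle for this equation covers the total variation cost.
\medbreak
Our second contribution, Theorem \ref{NONUNIQUE}, shows that the usual definitions cannot give such a result. For the total variation cost and zero initial datum, there is a continuum of Lipschitz functions which are viscosity solutions in both the geometric and the Hilbertian sense.
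\medbreak
The main new argument concerns subsolutions. We push a given trajectory forward by an infinite composition of small random diffeomorphisms. Their sizes are chosen one after the other, so that the observation cost barely increases. We then show that a subsolution is directionally differentiable at almost every point of the perturbed trajectory, so that the equation can be integrated along it. The use of product measures to find points of G\^ateaux differentiability goes back to Mankiewicz \cite{Man73}, and the use of monotonicity with respect to a cone comes from \cite{CC87,BBL04}. A Rademacher theorem on Wasserstein spaces, for quasi-invariant reference measures, is proved in \cite{DS20}. Here the measure has to be adapted to the trajectory and to the cost. G\^ateaux-type viscosity solutions in Banach spaces appear in \cite{BZ96}. Our treatment of supersolutions adapts classical arguments of nonsmooth analysis \cite{CL94,BB76}.
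\medbreak
\textbf{Organization of the paper.} Section 1 collects the results that we use. Section 2 describes the filtering problem and states the main theorem. Section 3 establishes the viscosity inequalities for the value function, and Section 4 proves the comparison principle. Section 5 treats observed densities and contains the non-uniqueness result.

\section{Background on optimal transport and on nonsmooth analysis}

\subsection{Curves of measures and their lifts}

We equip $\Pro$ with the Wasserstein distance $W_2$. We write $\mu_n\rightharpoonup\mu$, and speak of \emph{weak} convergence, when $\mu_n\to\mu$ narrowly with bounded second moments. All other topological notions refer to $W_2$. The norm and scalar product of $L^2(\mu;\R^d)$ are $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$, and $\Tan_\mu$ is the closure of $\{\nabla\varphi:\varphi\in C_c^\infty(\R^d)\}$ in this space.

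Let $\HH=L^2([0,1];\R^d)$, seen as a space of random variables, with norm $\|\cdot\|$ and scalar product $\langle\cdot,\cdot\rangle$. We write $X\sim\mu$ or $\mathcal L(X)=\mu$ if $X$ has law $\mu$. A function on $\Pro$ is identified with its lift to $\HH$, so that $\U(t,X)$ means $\U(t,\mathcal L(X))$.

A \emph{trajectory} on $[s,t]$ is a pair $(\rho,v)$, where $\rho$ is a narrowly continuous curve in $\Pro$ and $v$ is a Borel vector field, such that
\[
\int_s^t\|v_r\|_{\rho_r}^2\dr r<\infty,\qquad \partial_r\rho+\nabla\cdot(\rho v)=0\quad\text{in the sense of distributions.}
\]
A \emph{path} is an element of $H^1(s,t;\HH)$. We use the following facts.

\begin{enumerate}
\item[(F1)] \cite[Theorem 8.2.1]{AGS08} For every trajectory there is a path with $X_r\sim\rho_r$ for all $r$ and $\dot X_r=v_r(X_r)$ for a.e.\ $r$. In particular $W_2^2(\rho_r,\rho_{r'})\le(r'-r)\int_r^{r'}\|v\|_\rho^2$ for $r<r'$. Conversely, a path defines a trajectory by $\rho_r=\mathcal L(X_r)$ and $v_r(X_r)=\mathbb E[\dot X_r\,|\,X_r]$.
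\item[(F2)] \cite[Propositions 8.4.5 and 8.4.6]{AGS08} Let $\bar v_r$ be the orthogonal projection of $v_r$ on $\Tan_{\rho_r}$. For a.e.\ $r$, we have $W_2(\rho_{r+h},(\id+h\bar v_r)_\#\rho_r)=o(h)$.
\item[(F3)] \cite[Lemma 5.23]{CD18} Let $Z$ be a random vector in $\R^k$, and let $\gamma$ be a probability measure on $\R^k\times\R^d$ with first marginal $\mathcal L(Z)$. For every $\delta>0$ there is a pair $(Z',Y)\sim\gamma$ with $|Z'-Z|\le\delta$ almost surely. In particular $W_2(\mathcal L(X),\nu)=\inf_{Y\sim\nu}\|X-Y\|$.
\end{enumerate}

\subsection{Nonsmooth analysis}

Subgradients and supergradients in Hilbert spaces are always meant in the Fr\'echet sense.

\begin{enumerate}
\item[(F4)] \cite{Ste78} Let $G$ be proper, lower semicontinuous (l.s.c.) and bounded from below on a closed bounded convex subset of a Hilbert space. There are linear forms $\ell$ of arbitrarily small norm such that $G+\ell$ attains its minimum.
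\item[(F5)] \cite{CC87} A real function on $\R^N$ which is nondecreasing in each variable is differentiable almost everywhere. The same then holds for a function on an open set which is locally nondecreasing for the order given by a convex cone with nonempty interior. To see this, take a basis inside the cone and compose with the coordinatewise projection on a small box.
\item[(F6)] Let $f$ be continuous on an open set $O\subset\R^N$, and suppose that all its supergradients $p$ satisfy $p\cdot e\le c$. Then $f(z+\lambda e)-f(z)\le c\lambda$ whenever $\lambda>0$ and $[z,z+\lambda e]\subset O$. Indeed, near the segment, the sup-convolutions of $f$ over a compact neighborhood are Lipschitz, and their gradients are supergradients of $f$.
\end{enumerate}

\section{The filtering problem with a discontinuous observation cost}

We are given a drift $b:[0,\infty)\times\R^d\times\Pro\to\R^d$, an observation cost $\E:[0,\infty)\times\Pro\to[0,\infty)$, and an initial cost $\V_0:\Pro\to[0,+\infty]$ which is not identically $+\infty$. The action of a trajectory and the value function are
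\begin{align}
\A_s^t(\rho,v)&=\int_s^t\Big(\frac12\|v_r-b(r,\cdot,\rho_r)\|_{\rho_r}^2+\E(r,\rho_r)\Big)\dr r,\notag\\
\V(t,\mu)&=\inf\big\{\V_0(\rho_0)+\A_0^t(\rho,v)\ :\ \rho_t=\mu\big\}.\label{VALUE}
\end{align}
The observer of \cite{Mor26} is a minimizer of $\V(t,\cdot)$. The HJB equation, posed on $Q=(0,\infty)\times\Pro$, reads
\begin{equation}\label{HJB}
\partial_t\U+H(t,\mu,\nabla_\mu\U)=\E(t,\mu),\qquad H(t,\mu,\xi)=\langle b(t,\cdot,\mu),\xi\rangle_\mu+\frac12\|\xi\|_\mu^2 .
\end{equation}
As $\V_0$ may be discontinuous, we express the initial condition through the trace
\[
\U(0^+,\mu)=\liminf_{s\downarrow0,\ \nu\to\mu}\U(s,\nu).
\]

\begin{definition}
Let $\U:Q\to\R$, $(t,\mu)\in Q$ and $(\theta,\xi)\in\R\times\Tan_\mu$.
\begin{enumerate}
\item Following \cite{GNT08}, $(\theta,\xi)$ is in the \emph{classical subdifferential} $\partial_\bullet\U(t,\mu)$ if
\begin{equation}\label{SUBDIFF}
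\U(s,Y)\ge\U(t,\mu)+\theta(s-t)+\langle\xi(X),Y-X\rangle-o\big(|s-t|+\|Y-X\|\big),
\end{equation}
uniformly over the optimally coupled pairs $(X,Y)$ with $X\sim\mu$. The \emph{classical superdifferential} is $\partial^\bullet\U=-\partial_\bullet(-\U)$.
\item The pair $(\theta,\xi)$ is in the \emph{directional superdifferential} $\partial^{\rm dir}\U(t,\mu)$ if, for all $\alpha\in\R$ and $\varphi\in C_c^\infty(\R^d)$,
\[
\limsup_{h\downarrow0}\frac{\U(t+h\alpha,(\id+h\nabla\varphi)_\#\mu)-\U(t,\mu)}{h}\le\alpha\theta+\langle\xi,\nabla\varphi\rangle_\mu .
\]
\end{enumerate}
\end{definition}

If $(\theta,\xi)\in\partial_\bullet\U(t,\mu)$, then \eqref{SUBDIFF} holds uniformly over \emph{all} pairs with $X\sim\mu$. Indeed, let $(X',Y')$ be an optimal pair with the same marginals as $(X,Y)$. Taylor's formula for $\mathbb E[\varphi(Y)-\varphi(X)]$ gives
\[
|\langle\xi(X),Y-X\rangle-\langle\xi(X'),Y'-X'\rangle|\le2\|\xi-\nabla\varphi\|_\mu\|Y-X\|+\|D^2\varphi\|_\infty\|Y-X\|^2
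\]
for every $\varphi\in C_c^\infty(\R^d)$, so the left-hand side is $o(\|Y-X\|)$. In particular $\partial^\bullet\U\subset\partial^{\rm dir}\U$.

\begin{definition}
An l.s.c.\ function $\U:Q\to\R$ is a \emph{supersolution} of \eqref{HJB} if
\[
\theta+H(t,\mu,\xi)\ge\E(t,\mu)\qquad\text{for all }(t,\mu)\in Q,\ (\theta,\xi)\in\partial_\bullet\U(t,\mu).
\]
A continuous function $\U:Q\to\R$ is a \emph{directional subsolution} if
\begin{equation}\label{SUBSOL}
\theta+H(t,\mu,\xi)\le\E(t,\mu)\qquad\text{for all }(t,\mu)\in Q,\ (\theta,\xi)\in\partial^{\rm dir}\U(t,\mu).
\end{equation}
It is a \emph{directional solution} if it is also a supersolution.
\end{definition}

With $\partial^\bullet$ in place of $\partial^{\rm dir}$, one obtains the geometric solutions of \cite{GNT08}, called \emph{classical viscosity solutions} in \cite{Mor26}. Every directional solution is therefore a classical viscosity solution.

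\begin{theorem}\label{MAIN}
Assume that:
\begin{enumerate}
\item[\rm(A1)] $\E$ is l.s.c.\ and locally bounded, $\V_0$ is l.s.c., $b$ is continuous, and for each $T>0$ there is $C_T$ such that $|b(t,x,\mu)|\le C_T(1+|x|+\|\id\|_\mu)$ for $t\le T$;
\item[\rm(A2)] either {\rm(a)} the lower semicontinuity of $\E$ and $\V_0$ and the continuity of $b$ hold along all sequences $t_n\to t$, $x_n\to x$, $\mu_n\rightharpoonup\mu$, or {\rm(b)} $\E$ is continuous;
\item[\rm(A3)] for all $(t,\mu)\in Q$ and $\varphi\in C_c^\infty(\R^d)$,
\[
\limsup_{h\downarrow0}\frac1h\int_0^h\E\big(t-r,(\id-r\nabla\varphi)_\#\mu\big)\dr r\le\E(t,\mu).
\]
\end{enumerate}
Then the following hold.
\begin{enumerate}
\item[\rm(i)] $\V$ is finite and continuous on $Q$, it is a directional solution of \eqref{HJB}, and $\V(0^+,\cdot)=\V_0$.
\item[\rm(ii)] Every directional subsolution $\U$ with $\U(0^+,\cdot)\le\V_0$ satisfies $\U\le\V$.
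\item[\rm(iii)] Every supersolution $\U$ which is bounded from below and has $\U(0^+,\cdot)\ge\V_0$ satisfies $\U\ge\V$.
\end{enumerate}
In particular, $\V$ is the unique directional solution which is bounded from below and has trace $\V_0$.
\end{theorem}

\begin{remark}
Our main interest is case (a). Assumption (A3) is an averaged form of the third assumption of \cite[Theorem 3.9]{Mor26}, and local boundedness follows from the fourth. Case (b), in which (A3) is automatic, is close to the setting of \cite{BL26}. We include it because it costs only a few lines and covers $\frac12|y(t)-\int|x|^2\dr\mu|^2$ for continuous $y$. This example from \cite{Mor26} is in general not weakly l.s.c.
\end{remark}

\begin{remark}\label{JOINT}
In \cite[Theorem 3.9]{Mor26}, $\E$ is assumed to be continuous in $t$ and weakly l.s.c.\ in $\mu$ separately. The proof there uses joint lower semicontinuity of $\E$, as well as weak lower semicontinuity of $\V_0$. The separate conditions do not suffice. Take $d=1$, $b=0$, $\V_0(\mu)=\int(x+2)_+\dr\mu$ and $\E(t,\mu)=\int e(t,x)\dr\mu$, where
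\[
e(t,x)=1-\frac{2(x(t-1))_+}{x^2+(t-1)^2},\qquad e(1,0)=1 .
\]
The function $e$ takes values in $[0,1]$, and it is separately continuous and upper semicontinuous. We have $\V(t,\mu)\ge\int x\dr\mu+2-t/2$, and the curve $\delta_{s-1}$ gives equality at $(1,\delta_0)$. Thus $(-\frac12,1)\in\partial_\bullet\V(1,\delta_0)$, and the supersolution inequality fails there.
\end{remark}

\section{Properties of the value function}

Assumption (A1) is in force from now on. We set
\[
B(t,X)=b(t,X,\mathcal L(X)),\qquad L(t,X,Z)=\frac12\|Z-B(t,X)\|^2+\E(t,X).
\]
By Vitali's theorem, $B$ is continuous from $[0,\infty)\times\HH$ to $\HH$. By (F3), for fixed $(t,\mu)$, its continuity at $(t,X)$ is uniform over $X\sim\mu$. By (F1) and Jensen's inequality, $\V(t,\mu)$ is the infimum of
\[
\mathcal J_t(X)=\V_0(X_0)+\int_0^tL(r,X_r,\dot X_r)\dr r
\]
over the paths with $X_t\sim\mu$. It is finite on $Q$, since $\E$ is bounded on compact sets. Concatenation gives the Bellman inequality
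\begin{equation}\label{BELLMAN}
\V(t,\rho_t)\le\V(s,\rho_s)+\A_s^t(\rho,v).
\end{equation}

We shall often use the following \emph{a priori bound}. Suppose that a path on $[s,t]\subset[0,T]$ satisfies $\|\dot X_r\|\le g(r)+C(1+\|X_r\|)$. Gronwall's lemma, applied backward from $t$, then bounds $\sup_r\|X_r\|$ and $\int\|\dot X\|^2$ in terms of $T$, $C$, $\|X_t\|$ and $\int g^2$. One may always take $g=\sqrt{2L}$.

\subsection{Upper semicontinuity and initial trace}

\begin{lemma}\label{USC}
The function $\V$ is upper semicontinuous on $Q$, and $\V(0^+,\cdot)=\V_0$.
\end{lemma}

\begin{proof}
Let $(t_n,\mu_n)\to(t,\mu)\in Q$, and let $X$ be a path with $X_t\sim\mu$. By (F3), there are $Y_n\sim\mu_n$ with $Y_n\to X_t$. Follow $X$ until time $t-h$, and then go to $(t_n,Y_n)$ along a straight line. Since $L(s,Y,Z)\le\|Z\|^2+C$ for $(s,Y)$ near $(t,X_t)$, we get, for small $h$,
\[
\limsup_n\V(t_n,\mu_n)\le\mathcal J_t(X)+\frac{\|X_t-X_{t-h}\|^2}{h}+Ch\le\mathcal J_t(X)+\int_{t-h}^t\|\dot X_r\|^2\dr r+Ch .
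\]
Let $h\to0$ and minimize over $X$.

Constant curves give $\V(0^+,\mu)\le\V_0(\mu)$. Conversely, let $(t_n,\mu_n)\to(0,\mu)$ with $\V(t_n,\mu_n)$ bounded. By the a priori bound, almost optimal paths satisfy $\|X^n_0-X^n_{t_n}\|=O(\sqrt{t_n})$. Hence $\mathcal L(X_0^n)\to\mu$, and $\liminf_n\V(t_n,\mu_n)\ge\V_0(\mu)$.
\end{proof}

\subsection{Viscosity inequalities}

Lower semicontinuity of $\V$ will follow from the comparison principle. For now we work with the l.s.c.\ envelope $\V_*$ of $\V$ on $Q$, which has the same initial trace.

\begin{prop}\label{VSUPER}
The function $\V_*$ is a supersolution.
\end{prop}

\begin{proof}
Let $(\theta,\xi)\in\partial_\bullet\V_*(t,\mu)$. For small $h>0$, choose a time $t_h$, a path $X$ on $[0,t_h]$ and $Z\sim\mu$ such that
\[
|t_h-t|\le h^2,\qquad\|X_{t_h}-Z\|\le h^2,\qquad\mathcal J_{t_h}(X)\le\V_*(t,\mu)+h^2 .
\]
On $I=[t_h-h,t_h]$, the a priori bound gives $\|X_r-Z\|=O(\sqrt h)$. Hence $\|B(r,X_r)-B(t,Z)\|=o(1)$ and $\E(r,X_r)\ge\E(t,\mu)-o(1)$, uniformly on $I$. Put $Y=X_{t_h-h}$ and $k=\big(\frac1h\int_I\|\dot X_r-B(r,X_r)\|^2\dr r\big)^{1/2}$. Splitting $\mathcal J_{t_h}(X)$ at $t_h-h$ yields
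\[
\V_*(t,\mu)-\V_*(t_h-h,Y)\ge h\Big(\frac{k^2}2+\E(t,\mu)-o(1)\Big).
\]
Moreover $\|Z-Y-hB(t,Z)\|\le h(k+o(1))$, so \eqref{SUBDIFF} yields
\[
\V_*(t,\mu)-\V_*(t_h-h,Y)\le h\Big(\theta+\langle b(t,\cdot,\mu),\xi\rangle_\mu+\big(\|\xi\|_\mu+o(1)\big)k+o(1)\Big).
\]
We combine the two inequalities, use $ak-k^2/2\le a^2/2$, and let $h\to0$.
\end{proof}

For $b=0$, the next proof is that of \cite[Theorem 3.9]{Mor26}, which only tests smooth displacements.

\begin{prop}\label{VSUB}
Under {\rm(A3)}, the function $\V$ satisfies \eqref{SUBSOL}.
\end{prop}

\begin{proof}
Let $(\theta,\xi)\in\partial^{\rm dir}\V(t,\mu)$. Write $b(t,\cdot,\mu)=\beta+w$, with $\beta\in\Tan_\mu$ and $w\perp\Tan_\mu$. Let $\varphi\in C_c^\infty(\R^d)$. For small $r\ge0$ the map $F_r=\id-r\nabla\varphi$ is a diffeomorphism, and we set
\[
\rho_{t-r}=(F_r)_\#\mu,\qquad v_{t-r}\circ F_r=\nabla\varphi+DF_r\,w .
\]
This is a trajectory. Indeed, the term containing $w$ is divergence free, since for $\zeta\in C_c^\infty(\R^d)$ we have $\langle(\nabla\zeta)\circ F_r,DF_r\,w\rangle_\mu=\langle\nabla(\zeta\circ F_r),w\rangle_\mu=0$. As $r\to0$, the kinetic cost at time $t-r$ tends to $\frac12\|\nabla\varphi-\beta\|_\mu^2$. By \eqref{BELLMAN} and (A3),
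\[
\theta+\langle\xi,\nabla\varphi\rangle_\mu\le\liminf_{h\downarrow0}\frac{\V(t,\mu)-\V(t-h,\rho_{t-h})}h\le\frac12\|\nabla\varphi-\beta\|_\mu^2+\E(t,\mu).
\]
Let $\nabla\varphi\to\beta+\xi$ in $L^2(\mu)$, and use $\langle\xi,w\rangle_\mu=0$.
\end{proof}

\section{Comparison principle}

\subsection{Supersolutions lie above the value function}

We first pass to the Hilbert space. Relations of this kind between intrinsic and lifted subdifferentials are studied in \cite{GT19,JMQ23}.

\begin{lemma}\label{LIFT}
Let $\U$ be a supersolution, and let $(\theta,P)$ be a subgradient of its lift at $(t,X)$. Then
\[
\theta+\langle B(t,X),P\rangle+\frac12\|P\|^2\ge\E(t,X).
\]
\end{lemma}

\begin{proof}
Let $\mu=\mathcal L(X)$ and $\xi(X)=\mathbb E[P\,|\,X]$. By (F3), the subgradient inequality remains valid, with the same remainder, when $(X,P)$ is replaced by any pair $(X',P')$ with the same law. Any coupling with first marginal $\mu$ can be realized as the law of $(X',Y)$, with $Y$ and $P'$ conditionally independent given $X'$. Then $\langle P',Y-X'\rangle=\langle\xi(X'),Y-X'\rangle$, so \eqref{SUBDIFF} holds for all couplings.

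Let $w$ be the component of $\xi$ orthogonal to $\Tan_\mu$. The constant pair $(\mu,w)$ is a trajectory, so (F1) gives a path with $Y_r\sim\mu$ and $\dot Y_r=w(Y_r)$. Approximating $w$ in $L^2(\mu)$ by Lipschitz fields, we see that $w(Y_r)\to w(Y_0)$ as $r\to0$. Thus $Y_h-Y_0=hw(Y_0)+o(h)$. Applying \eqref{SUBDIFF} to $(Y_0,Y_h)$ with $s=t$ gives $0\ge\langle\xi,w\rangle_\mu=\|w\|_\mu^2$.

Therefore $\xi\in\Tan_\mu$ and $(\theta,\xi)\in\partial_\bullet\U(t,\mu)$. We conclude using $\|\xi\|_\mu\le\|P\|$ and $\langle b(t,\cdot,\mu),\xi\rangle_\mu=\langle B(t,X),P\rangle$.
\end{proof}

The next lemma is a mean value inequality in the spirit of \cite{CL94}.

\begin{lemma}\label{STEP}
Let $\U$ be a supersolution, $t>0$, $X\in\HH$ and $\eps\in(0,\frac14)$. There are points $(t-h,Y)$ with $h>0$, arbitrarily close to $(t,X)$, such that
\[
\U(t-h,Y)+h\Big(\frac{1-\eps}2\Big\|\frac{X-Y}h-B(t,X)\Big\|^2+\E(t,X)-\eps\Big)\le\U(t,X).
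\]
\end{lemma}

\begin{proof}
Put $\kappa=1-\eps$ and
\[
g(s,Z)=\U\big(t+s,X+sB(t,X)+Z\big)-\U(t,X)-(\E(t,X)-\eps)s .
\]
Let $R<\min(1,t)$ be small. On $\{|s|\le R,\ \|Z\|\le R\}$ we have $g\ge-1$, and every subgradient $(\vartheta,P)$ of $g$ satisfies
\begin{equation}\label{STRICT}
\vartheta+\frac1{2\kappa}\|P\|^2\ge\frac\eps2 .
\end{equation}
This follows from Lemma \ref{LIFT}, the lower semicontinuity of $\U$ and $\E$, the continuity of $B$, and Young's inequality. Fix $h\in(0,R)$ with $\kappa R^2\ge12h$. It suffices to find $Z$ with $\|Z\|\le R$ and $g(-h,Z)\le-\kappa\|Z\|^2/(2h)$, for we may then take $Y=X-hB(t,X)+Z$.

Suppose that there is no such $Z$. For $\sigma\in(0,h)$, define on $[-h,\sigma]\times\{\|Z\|\le R\}$
\[
G(s,Z)=g(s,Z)+\frac{\kappa\|Z\|^2/2+\sigma^2}{\sigma-s}-\frac\eps4s,
\]
with $G=+\infty$ for $s=\sigma$. Then $G(0,0)=\sigma$, while
\[
G\ge1\quad\text{if }\|Z\|=R,\qquad G\ge\frac{\eps h}4-\frac{R^2\sigma}{2h^2}\quad\text{if }s=-h .
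\]
Fix $\sigma$ so small that both bounds exceed $2\sigma$. By (F4), there is a linear form $\ell$ of norm at most $\eta$ such that $G+\ell$ attains its minimum at some $(s,Z)$. For small $\eta$ we have $G(s,Z)<2\sigma$. So this point is interior, and $\sigma-s$ is bounded away from zero independently of $\eta$. At this point $g$ has the subgradient
\[
\vartheta=\frac\eps4-\frac{\kappa\|Z\|^2/2+\sigma^2}{(\sigma-s)^2}+O(\eta),\qquad P=-\frac{\kappa Z}{\sigma-s}+O(\eta).
\]
Hence $\vartheta+\|P\|^2/(2\kappa)\le\eps/4+O(\eta)$, which contradicts \eqref{STRICT}.
\end{proof}

\begin{prop}\label{ABOVE}
Assume {\rm(A2)}. If $\U$ is a supersolution which is bounded from below and $\U(0^+,\cdot)\ge\V_0$, then $\U\ge\V$.
\end{prop}

\begin{proof}
Let $\eps\in(0,\frac14)$. In case (b) we set $L_\eps=(1-2\eps)L$. In case (a) we set
\[
L_\eps(s,Y,Z)=\inf\Big\{\frac{1-\eps}2\|Z-B(s',Y')\|^2+\E(s',Y')\ :\ s'\ge0,\ |s'-s|+\|Y'-Y\|<\eps\Big\},
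\]
which is upper semicontinuous, hence Borel. In both cases $\|Z\|\le2\sqrt{L_\eps(s,Y,Z)}+C(1+\|Y\|)$ for bounded $s$, so the a priori bound applies uniformly in $\eps$. Also, each $(t,X)$ has a neighborhood of points $(s,Y)$ on which
\begin{equation}\label{FREEZE}
L_\eps(s,Y,Z)\le\frac{1-\eps}2\|Z-B(t,X)\|^2+\E(t,X)+\eps\qquad\text{for all }Z\in\HH.
\end{equation}

\smallbreak
\textbf{Construction of a path.} Call $(s,Y)$ a \emph{predecessor} of $(t,X)$ if $0<s\le t$ and some path $\gamma$ from $(s,Y)$ to $(t,X)$ satisfies
\[
\U(s,Y)+\int_s^t\big(L_\eps(r,\gamma_r,\dot\gamma_r)-2\eps\big)\dr r\le\U(t,X).
\]
This relation is transitive. By Lemma \ref{STEP} and \eqref{FREEZE}, applied along a straight line, every point has a predecessor at a strictly earlier time.

We now argue as in the ordering principle of \cite{BB76}. Fix $(t,\mu)\in Q$, and start from $t_0=t$ and $X^0\sim\mu$. Let $m_n$ be the infimum of the times of the predecessors of $(t_n,X^n)$, and choose a predecessor $(t_{n+1},X^{n+1})$ with $t_{n+1}\le m_n+2^{-n}$. Let $t_\infty=\lim t_n$. As $\U$ is bounded from below, the a priori bound shows that the concatenated path extends to $\gamma\in H^1(t_\infty,t;\HH)$.

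Suppose that $t_\infty>0$. By lower semicontinuity, $(t_\infty,\gamma_{t_\infty})$ is a predecessor of every $(t_n,X^n)$. It has itself a predecessor at some time $s<t_\infty$. Then $t_{n+1}\le s+2^{-n}$ for all $n$, which is impossible. Hence $t_\infty=0$, and the initial condition gives
\begin{equation}\label{CHAIN}
\V_0(\gamma_0)+\int_0^tL_\eps(r,\gamma_r,\dot\gamma_r)\dr r\le\U(t,\mu)+2\eps t .
\end{equation}
In case (b), this implies $(1-2\eps)\V(t,\mu)\le\U(t,\mu)+2\eps t$, and we let $\eps\to0$.

\smallbreak
\textbf{Passage to the limit in case (a).} Let $\eps_n\to0$, let $\gamma^n$ satisfy \eqref{CHAIN} for $\eps_n$, and let $(\rho^n,v^n)$ be the associated trajectories. The paths are bounded in $H^1(0,t;\HH)$. We use the Arzel\`a-Ascoli theorem and the weak compactness of vector fields \cite[Proposition 3.3.1 and Theorem 5.4.4]{AGS08}. Along a subsequence, $\rho^n_r\rightharpoonup\rho_r$ for all $r$, and $v^n\rho^n\to v\rho$ in distributions, where $(\rho,v)$ is a trajectory with $\rho_t=\mu$.

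Let $\zeta\in C_c^\infty((0,t)\times\R^d;\R^d)$ and $\zeta^n_r=\zeta(r,\gamma^n_r)$. Young's inequality gives
\[
L_{\eps_n}(r,\gamma^n_r,\dot\gamma^n_r)-\langle\zeta_r^n,\dot\gamma^n_r\rangle\ge\inf_{(s',Y')}\big\{\E(s',Y')-\langle\zeta^n_r,B(s',Y')\rangle\big\}-\frac{\|\zeta_r^n\|^2}{2(1-\eps_n)},
\]
where $(s',Y')$ is within $\eps_n$ of $(r,\gamma_r^n)$. The right-hand side is bounded from below uniformly in $r$ and $n$. For any choice $(s_n,Y_n)$ of such points, we have $\mathcal L(Y_n)\rightharpoonup\rho_r$ and $\|\zeta(r,Y_n)-\zeta_r^n\|\to0$. Moreover $b(s_n,\cdot,\mathcal L(Y_n))\to b(r,\cdot,\rho_r)$ locally uniformly. So (A2)(a), Fatou's lemma and \eqref{CHAIN} give
\[
\U(t,\mu)\ge\V_0(\rho_0)+\int_0^t\Big(\E(r,\rho_r)+\langle\zeta_r,v_r-b(r,\cdot,\rho_r)\rangle_{\rho_r}-\frac12\|\zeta_r\|^2_{\rho_r}\Big)\dr r .
\]
The supremum of the right-hand side over $\zeta$ is $\V_0(\rho_0)+\A_0^t(\rho,v)\ge\V(t,\mu)$.
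\end{proof}

\subsection{A one-sided estimate for subsolutions}

Subsolutions need not be Lipschitz. The following estimate serves as a substitute.

\begin{lemma}\label{ONESIDED}
Let $\U$ be a directional subsolution. Every point of $[0,\infty)\times\Pro$ has a neighborhood and a constant $C\ge0$ such that
\begin{equation}\label{OS}
\U(t,\nu)-\U(s,\mu)\le\frac{W_2^2(\mu,\nu)}{t-s}+C(t-s)
\end{equation}
for all $(s,\mu)$ and $(t,\nu)$ in this neighborhood with $0<s<t$.
\end{lemma}

\begin{proof}
Choose a product of a relatively open interval and an open ball, centered at the given point, on which $\E(t,\mu)+\|b(t,\cdot,\mu)\|_\mu^2\le C$. There, \eqref{SUBSOL} implies $\theta+\frac14\|\xi\|_\mu^2\le C$. We take $\mu$ and $\nu$ in the ball of half the radius, so that geodesics between them stay in the larger ball.

For $x=(x_1,\dots,x_N)$ with distinct entries in $\R^d$, let $\mu_x=\frac1N\sum_i\delta_{x_i}$ and $f(r,x)=\U(r,\mu_x)$. By continuity and density, we may assume that $\mu=\mu_x$ and $\nu=\mu_y$, with $x_i$ optimally matched to $y_i$. Since $(x_i-x_j)\cdot(y_i-y_j)\ge0$, all points of the segment $[x,y]$ have distinct entries.

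Let $(\theta,p)$ be a supergradient of $f$ at a point $(r,z)$ near the segment from $(s,x)$ to $(t,y)$. Define $\xi(z_i)=Np_i$. Every field in $L^2(\mu_z)$ is tangent, so $(\theta,\xi)\in\partial^{\rm dir}\U(r,\mu_z)$. Thus $\theta+\frac N4|p|^2\le C$. With $q=(y-x)/(t-s)$, this gives
\[
\theta+p\cdot q\le C+\frac{|q|^2}N=C+\frac{W_2^2(\mu,\nu)}{(t-s)^2}.
\]
We conclude by (F6) with $e=(1,q)$.
\end{proof}

\subsection{Random diffeomorphisms}

We say that $\U$ is \emph{directionally differentiable} at $(t,\nu)$ if there is $(\theta,\xi)\in\R\times\Tan_\nu$ such that
\begin{equation}\label{DIFF}
\lim_{h\downarrow0}\frac{\U(t+h\alpha,(\id+hv)_\#\nu)-\U(t,\nu)}h=\alpha\theta+\langle\xi,v\rangle_\nu\qquad\text{for all }(\alpha,v)\in\R\times\Tan_\nu .
\end{equation}
In that case $(\theta,\xi)\in\partial^{\rm dir}\U(t,\nu)$. We now construct perturbations which produce such points and increase $\E$ only slightly.

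Choose a countable set $\mathcal D\subset C_c^\infty(\R^d)$ whose gradients are uniformly dense among the gradients of test functions. Let $(\varphi_n)_{n\ge1}$ be a sequence of test functions with $\varphi_1=0$, in which each element of $\mathcal D$ occurs infinitely often. Put $c_n=1+\|\nabla\varphi_n\|_\infty+\|D^2\varphi_n\|_\infty$. Given $\delta\in(0,\frac12)$ and numbers
\begin{equation}\label{SIZES}
0<\eps_n\le2^{-n}\delta/c_n,
\end{equation}
let $\mathbf P$ be the product of the uniform probability measures on $K=\prod_n[0,\eps_n]$. For $a\in K$, set $\tau_0^a=0$, $\Psi_0^a=\id$ and
\[
\tau^a_n=a_1+\dots+a_n,\qquad\Psi^a_n=(\id-a_n\nabla\varphi_n)\circ\Psi^a_{n-1}.
\]
We have $\|\Psi^a_n-\Psi^a_{n-1}\|_\infty\le2^{-n}\delta$ and $\|D\Psi^a_n-D\Psi^a_{n-1}\|_\infty\le2^{-n}\delta e^\delta$. Hence the limits $\tau^a$ and $\Psi^a$ exist, and
\begin{equation}\label{SMALL}
0\le\tau^a\le\delta,\qquad\|\Psi^a-\id\|_\infty\le\delta,\qquad\|D\Psi^a-I\|_\infty\le e^\delta-1<1 .
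\end{equation}
Thus $\Psi^a$ is a $C^1$ diffeomorphism. It depends continuously on $a$ for the uniform distance.

Write $\Psi^a=R_n\circ\Psi^a_n$, where $R_n$ is the composition of the remaining factors. The map $R_n$ satisfies the bounds \eqref{SMALL} with $2^{-n}\delta$ in place of $\delta$. It follows that $\Psi^a(x)$ is $C^1$ in any finite number of the variables $a_n$, with
\[
\partial_{a_n}\Psi^a=-\big(DR_n\circ\Psi_n^a\big)\big(\nabla\varphi_n\circ\Psi_{n-1}^a\big).
\]
Consequently,
\begin{equation}\label{PARTIAL}
\|\partial_{a_n}\Psi^a\|_\infty\le2c_n,\qquad\|\partial_{a_n}\Psi^a+\nabla\varphi_n\circ\Psi^a\|_\infty\le2^{1-n}c_n .
\end{equation}
For $t>\delta$ we set $T^a(t,\mu)=(t-\tau^a,\Psi^a_\#\mu)$. We define $T_n^a$ in the same way from $\tau^a_n$ and $\Psi_n^a$.

\begin{lemma}\label{COST}
Assume {\rm(A3)}. Let $\rho$ be a continuous curve on $[s,t]\subset(0,\infty)$. For every small $\delta$, there are numbers $\eps_n$ satisfying \eqref{SIZES} such that
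\[
\int_K\int_s^t\E\big(T^a(r,\rho_r)\big)\dr r\dr\mathbf P(a)\le\int_s^t\E(r,\rho_r)\dr r+\delta .
\]
\end{lemma}

\begin{proof}
Take $\delta<s$ so small that $\E$ is bounded on the closed $2\delta$-neighborhood of the compact graph of $\rho$. Let $I_n$ be the left-hand side with $T_n^a$ in place of $T^a$. It depends only on $\eps_1,\dots,\eps_n$.

Suppose that $\eps_1,\dots,\eps_{n-1}$ have been chosen. In $I_n$, integrate first with respect to $a_n$. This produces the average in (A3) at the point $T^a_{n-1}(r,\rho_r)$, with $h=\eps_n$ and $\varphi=\varphi_n$. The reverse Fatou lemma gives $\limsup_{\eps_n\downarrow0}I_n\le I_{n-1}$. We can thus choose $\eps_n$ satisfying \eqref{SIZES} with $I_n\le I_{n-1}+2^{-n}\delta$.

Then $I_n\le I_0+\delta$ for all $n$. Since $T_n^a(r,\rho_r)\to T^a(r,\rho_r)$ and $\E$ is l.s.c., Fatou's lemma gives the result.
\end{proof}

The next lemma holds however fast the $\eps_n$ decay, so it can be combined with the previous one.

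\begin{lemma}\label{RADEMACHER}
Let $\U:Q\to\R$ be continuous and satisfy \eqref{OS} locally. Let $\rho$ be a continuous curve on $[s,t]$ with $s>\delta$, and let the $\eps_n$ satisfy \eqref{SIZES}. Then, for $\mathbf P$-a.e.\ $a$, the function $\U$ is directionally differentiable at $T^a(r,\rho_r)$ for a.e.\ $r\in[s,t]$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the set of pairs $(r,a)$ such that $0<a_n<\eps_n$ for all $n$ and, for every $N$, the function $\U(T^a(r,\rho_r))$ is differentiable with respect to $(a_1,\dots,a_N)$ at $a$. This function is continuous on $[s,t]\times K$, so $\mathcal G$ is a Borel set. By Fubini's theorem, it suffices to prove the two claims below for fixed $r$.

Put $\mu=\rho_r$ and $\mathbb K=\R\times L^2(\mu;\R^d)$, with norm $|(\alpha,v)|=|\alpha|+\|v\|_\mu$. Consider the cone
\[
\mathcal C=\{(\alpha,v)\in\mathbb K:\|v\|_\mu\le\alpha\}.
\]
It contains $(\eta,0)+k$ whenever $|k|\le\eta$. By \eqref{OS}, near any point of $\mathbb K$ with positive first coordinate there is $C$ such that
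\[
g(\sigma,S)=(C+1)\sigma-\U(\sigma,S_\#\mu)
\]
is nondecreasing for the order defined by $\mathcal C$. Let $z(a)=(r-\tau^a,\Psi^a)\in\mathbb K$. By \eqref{PARTIAL} and dominated convergence, $z$ is differentiable in any finite number of variables. The function $g(z(a))$ differs from $-\U(T^a(r,\mu))$ by an affine function of $a$.

\smallbreak
\textbf{Almost every $a$ satisfies $(r,a)\in\mathcal G$.} Freeze the variables $a_n$ with $n>N$. Since $\varphi_1=0$, the variable $a_1$ acts on time only. So \eqref{PARTIAL} shows that $z(a')-z(a)\in\mathcal C$ whenever
\[
a_1-a_1'\ge\sum_{n=2}^N(1+2c_n)|a_n'-a_n| .
\]
This condition on $a'-a$ defines a convex cone with nonempty interior in $\R^N$. By (F5), $\U(T^a(r,\mu))$ is differentiable at a.e.\ $(a_1,\dots,a_N)$. We integrate over the frozen variables and intersect over $N$.

\smallbreak
\textbf{If $(r,a)\in\mathcal G$, then $\U$ is directionally differentiable at $T^a(r,\mu)$.} For a finitely supported sequence $p$, set
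\[
q(p)=\sum_np_n\,\partial_{a_n}z(a),\qquad\ell(p)=\sum_np_n\,\partial_{a_n}(g\circ z)(a).
\]
With $e_1=(1,0,0,\dots)$, we have $q(-e_1)=(1,0)$, and hence $\lambda:=\ell(-e_1)\ge0$. Let $k\in\mathbb K$ and $\eta>|k-q(p)|$. For small $h>0$, both
\[
z\big(a+h(p-\eta e_1)\big)-\big(z(a)+hk\big)\qquad\text{and}\qquad\big(z(a)+hk\big)-z\big(a+h(p+\eta e_1)\big)
\]
belong to $\mathcal C$, since they equal $h\big((\eta,0)\pm(q(p)-k)+o(1)\big)$. Using the monotonicity of $g$ and letting $\eta$ decrease, we obtain
\begin{equation}\label{SANDWICH}
\limsup_{h\downarrow0}\Big|\frac{g(z(a)+hk)-g(z(a))}h-\ell(p)\Big|\le\lambda\,|k-q(p)| .
\end{equation}
Taking $k=0$ gives $|\ell(p)|\le\lambda|q(p)|$. Therefore $\ell=\Lambda\circ q$ for a bounded linear form $\Lambda$ on the closure $\mathbb M$ of the range of $q$. For $k\in\mathbb M$, we let $q(p)\to k$ in \eqref{SANDWICH}. This shows that the derivative of $g$ at $z(a)$ in the direction $k$ exists and equals $\Lambda(k)$.

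It remains to identify enough elements of $\mathbb M$. We know that $(1,0)\in\mathbb M$. Let $\varphi\in\mathcal D$. Along the infinitely many indices with $\varphi_n=\varphi$, the number $c_n$ is constant, so \eqref{PARTIAL} gives
\[
-\partial_{a_n}z(a)\longrightarrow(1,\nabla\varphi\circ\Psi^a).
\]
Let $\nu=\Psi^a_\#\mu$. The map $v\mapsto v\circ\Psi^a$ is an isometry from $L^2(\nu)$ to $L^2(\mu)$. Hence $\mathbb M$ contains $(\alpha,v\circ\Psi^a)$ for all $\alpha\in\R$ and $v\in\Tan_\nu$. Finally, $(\Psi^a+hv\circ\Psi^a)_\#\mu=(\id+hv)_\#\nu$. So the limit in \eqref{DIFF} exists at $(r-\tau^a,\nu)$ and is a bounded linear function of $(\alpha,v)$. The Riesz theorem provides $(\theta,\xi)$.
\end{proof}

\subsection{Subsolutions lie below the value function}

\begin{prop}\label{BELOW}
Assume {\rm(A3)}, and let $\U$ be a directional subsolution. For every trajectory on $[s,t]\subset(0,\infty)$,
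\begin{equation}\label{SUBOPT}
\U(t,\rho_t)-\U(s,\rho_s)\le\A_s^t(\rho,v).
\end{equation}
If moreover $\U(0^+,\cdot)\le\V_0$, then $\U\le\V$.
\end{prop}

\begin{proof}
\textbf{Perturbation of the trajectory.} Let $\delta$ be small. By Lemmas \ref{ONESIDED}, \ref{COST} and \ref{RADEMACHER}, we can pick $a\in K$ with the following properties, where $\tau=\tau^a$, $\Psi=\Psi^a$ and $\nu_r=\Psi_\#\rho_r$. The function $\U$ is directionally differentiable at $(r-\tau,\nu_r)$ for a.e.\ $r$, and
\begin{equation}\label{GOODCOST}
\int_s^t\E(r-\tau,\nu_r)\dr r\le\int_s^t\E(r,\rho_r)\dr r+\delta .
\end{equation}
Define $w_r\circ\Psi=D\Psi\,v_r$. Since $\Psi$ is a $C^1$ diffeomorphism with bounded derivative, $(\nu,w)$ is a trajectory.

\smallbreak
\textbf{Integration of the equation.} Let $\psi(r)=\U(r-\tau,\nu_r)$. By \eqref{OS}, (F1) and compactness, there is $C$ such that
\[
r\longmapsto\psi(r)-\int_s^r\big(\|w_\sigma\|^2_{\nu_\sigma}+C\big)\dr\sigma
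\]
is nonincreasing. Hence $\psi$ is differentiable almost everywhere, and $\psi(t)-\psi(s)\le\int_s^t\psi'$.

Fix $r$ such that $\psi'(r)$ exists, (F2) holds for $(\nu,w)$, and \eqref{DIFF} holds at $(r-\tau,\nu_r)$ with some $(\theta,\xi)$. For $\eta\in(0,1)$, \eqref{OS} and (F2) give, as $h\downarrow0$,
\[
\psi(r+h)\le\U\big(r-\tau+(1-\eta)h,(\id+h\bar w_r)_\#\nu_r\big)+\frac{o(h^2)}{\eta h}+C\eta h .
\]
Thus $\psi'(r)\le(1-\eta)\theta+\langle\xi,\bar w_r\rangle_{\nu_r}+C\eta$. Since $\xi$ is tangent, we may replace $\bar w_r$ by $w_r$. We let $\eta\to0$, and use \eqref{SUBSOL} and Young's inequality:
\[
\psi'(r)\le\theta+\langle\xi,w_r\rangle_{\nu_r}\le\frac12\|w_r-b(r-\tau,\cdot,\nu_r)\|^2_{\nu_r}+\E(r-\tau,\nu_r).
\]
Let $X$ be the path given by (F1) for $(\rho,v)$. Integrating and using \eqref{GOODCOST}, we find
\[
\U(t-\tau,\nu_t)-\U(s-\tau,\nu_s)\le\int_s^t\Big(\frac12\big\|D\Psi(X_r)\dot X_r-B(r-\tau,\Psi(X_r))\big\|^2+\E(r,\rho_r)\Big)\dr r+\delta .
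\]
Now let $\delta\to0$. By \eqref{SMALL}, the continuity of $\U$ and $B$, and dominated convergence, we obtain \eqref{SUBOPT}.

\smallbreak
\textbf{The initial time.} Let $(\rho,v)$ be a trajectory on $[0,t]$, and let $s>0$ be small. Apply \eqref{OS} between $(s,\rho_s)$ and a sequence of points realizing $\U(0^+,\rho_0)$. This gives
\[
\U(s,\rho_s)\le\V_0(\rho_0)+\frac{W_2^2(\rho_0,\rho_s)}s+Cs\le\V_0(\rho_0)+\int_0^s\|v_r\|^2_{\rho_r}\dr r+Cs .
\]
Adding \eqref{SUBOPT} and letting $s\to0$ yields $\U(t,\rho_t)\le\V_0(\rho_0)+\A_0^t(\rho,v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MAIN}]
Assertions (ii) and (iii) are Propositions \ref{BELOW} and \ref{ABOVE}. By Lemma \ref{USC} and Proposition \ref{VSUPER}, $\V_*$ is a nonnegative supersolution with trace $\V_0$. Hence $\V_*\ge\V$ by (iii), which means that $\V$ is l.s.c. It is therefore a supersolution, and it is continuous by Lemma \ref{USC}. Proposition \ref{VSUB} completes the proof of (i).
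\end{proof}

\begin{remark}
Assumption (A3) cannot be dropped from (ii). Let $d=1$, $b=0$ and $m(\mu)=\int x\dr\mu$. Take $\V_0=|m|$ and $\E=\mathbf 1_{\{m\neq0\}}$, so that (A1) and (A2)(a) hold. The function $\U=t/2+|m|$ is a directional subsolution, because $\partial^{\rm dir}\U$ is empty where $m=0$ and equals $\{(\frac12,\operatorname{sign}m)\}$ elsewhere. However, $\U(t,\delta_0)=t/2>0=\V(t,\delta_0)$.
\end{remark}

\begin{remark}
One cannot impose a directional test on supersolutions as well. Let $b=0$ and $\E=0$. Let $\V_0$ vanish at a centered measure $\nu\ne\delta_0$ and equal $+\infty$ elsewhere. Then $\V(t,\mu)=W_2^2(\mu,\nu)/(2t)$. Smooth displacements do not split atoms, so \eqref{DIFF} holds at $(t,\delta_0)$ with $\xi=0$ and $\theta<0$.
\end{remark}

\section{Application to the observation of a density}

\subsection{Total variation and Hellinger costs}

Let $D_{\rm TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $D_{\rm H}(\mu,\nu)=\big(1-\int\sqrt{\mathrm d\mu\dr\nu}\big)^{1/2}$. Both are distances with values in $[0,1]$. They are narrowly l.s.c.\ and invariant under diffeomorphisms, and $D_{\rm H}^2\le D_{\rm TV}$.

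\begin{prop}\label{DENSITY}
Let $t\mapsto\rho_t^{\rm obs}$ be a curve of probability densities which is continuous in $L^1(\R^d)$. Let $D$ be $D_{\rm TV}$ or $D_{\rm H}$, and let $\Phi:[0,1]\to[0,\infty)$ be continuous and nondecreasing. Then $\E(t,\mu)=\Phi(D(\mu,\rho_t^{\rm obs}))$ satisfies the conditions on $\E$ in {\rm(A1)}, {\rm(A2)(a)} and {\rm(A3)}.
\end{prop}

\begin{proof}
The cost is bounded and weakly l.s.c.\ in $\mu$. By the triangle inequality, it is continuous in $t$ uniformly in $\mu$. It is therefore jointly weakly l.s.c. For $F_r=\id-r\nabla\varphi$ and small $r$,
\[
D\big((F_r)_\#\mu,\rho^{\rm obs}_{t-r}\big)\le D(\mu,\rho_t^{\rm obs})+D\big((F_r)_\#\rho_t^{\rm obs},\rho_{t-r}^{\rm obs}\big).
\]
The last term tends to zero, because both of its arguments converge to $\rho_t^{\rm obs}$ in $L^1$.
\end{proof}

Theorem \ref{MAIN} thus applies to these costs, for any $b$ and $\V_0$ as in (A1) and (A2)(a). Their upper semicontinuous envelope is the constant $\Phi(1)$, since this is their value at every finitely supported measure.

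\subsection{Non-uniqueness for the usual notions of solution}

As in \cite{BL26}, a continuous function on $Q$ is a \emph{Hilbertian solution} if its lift is a viscosity solution on $(0,\infty)\times\HH$. This means that the inequality of Lemma \ref{LIFT} holds for its subgradients, and the reverse inequality holds for its supergradients.

\begin{theorem}\label{NONUNIQUE}
Let $\varrho\in\Pro$ be absolutely continuous, and take $b=0$, $\V_0=0$ and $\E(\mu)=D_{\rm TV}(\mu,\varrho)$. For every $c\in[0,1)$ there is a Lipschitz function $\U_c$ on $[0,\infty)\times\Pro$ such that:
\begin{enumerate}
\item $0\le\U_c(t,\mu)\le t$ and $\U_c(t,\varrho)=ct$;
\item $\U_c$ is both a classical viscosity solution and a Hilbertian solution of \eqref{HJB}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\U_c$ be the value function for the cost $\E_c=\max(\E,c)$. Then $ct\le\U_c\le t$, and $\U_c(t,\mu)=ct$ whenever $\E(\mu)\le c$. Deleting the beginning of a trajectory shows that $\U_c$ is nondecreasing in $t$. By \eqref{BELLMAN} along a geodesic,
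\[
\U_c(t,\nu)\le\U_c(t+h,\nu)\le\U_c(t,\mu)+\frac{W_2^2(\mu,\nu)}{2h}+h\qquad\text{for all }h>0.
\]
Hence $\U_c$ is Lipschitz.

By Proposition \ref{DENSITY} and Theorem \ref{MAIN}, $\U_c$ is a supersolution for $\E_c$, and hence for $\E\le\E_c$. Lemma \ref{LIFT} gives the Hilbertian supersolution property. Any $(\theta,\xi)\in\partial^\bullet\U_c(t,\mu)$ yields a supergradient $(\theta,\xi(X))$ of the lift at $(t,X)$, for $X\sim\mu$. So it remains to prove that
\begin{equation}\label{GOAL}
\theta+\frac12\|P\|^2\le\E(\mu)
\end{equation}
for every supergradient $(\theta,P)$ of the lift at a point $(t,X)$ with $t>0$ and $X\sim\mu$.

\smallbreak
\textbf{The case $\E(\mu)>c$.} We have $\E(\nu)=\int(\varrho-\nu^{\rm ac})_+\dr x$, where $\nu^{\rm ac}$ is the density of the absolutely continuous part of $\nu$. Let $Z\in\HH$ take finitely many values $z_j$, and let $\mu_j=\mathbb P(X\in\cdot\,,Z=z_j)$. Then
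\[
\mathcal L(X-rZ)^{\rm ac}=\sum_j\mu_j^{\rm ac}(\cdot+rz_j)\longrightarrow\mu^{\rm ac}\quad\text{in }L^1\text{ as }r\to0 .
\]
Hence $\E_c(X-rZ)\to\E_c(\mu)=\E(\mu)$. Applying \eqref{BELLMAN} along this line gives $\theta+\langle P,Z\rangle\le\frac12\|Z\|^2+\E(\mu)$. Letting $Z\to P$ proves \eqref{GOAL}.

\smallbreak
\textbf{The case $\E(\mu)\le c$.} We show that there is no supergradient. Since $\U_c(t,\cdot)$ is minimal at $X$, a supergradient would have $P=0$, and then
\begin{equation}\label{FLAT}
\U_c(t,Y)-ct=o(\|Y-X\|).
\end{equation}
Let $X^r$ be obtained by rounding $X$ to the lattice $r\mathbb Z^d$, so that $\|X^r-X\|\le\sqrt d\,r$. Put $\alpha=(1-c)/4$, choose $\eta>0$ with $(2\eta)^d<\alpha$, and let $N_r=r\mathbb Z^d+[-\eta r,\eta r]^d$. The periodic functions $\mathbf 1_{N_r}$ converge weakly-$*$ in $L^\infty$ to $(2\eta)^d$. Hence $\varrho(N_r)\le\alpha$ for small $r$.

Let $\mathcal B$ be the closed ball with center $\mathcal L(X^r)$ and radius $R=\sqrt\alpha\,\eta r$. For $\nu\in\mathcal B$, Chebyshev's inequality gives $\nu(N_r)\ge1-\alpha$. Therefore
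\[
\E(\nu)\ge1-2\alpha=c+2\alpha\qquad\text{on }\mathcal B .
\]
Consider a trajectory on $[0,t]$ which ends at $\mathcal L(X^r)$. If it stays in $\mathcal B$, its action for $\E_c$ is at least $ct+2\alpha t$. Otherwise it covers a distance $R$ inside $\mathcal B$ during a final interval of some length $l>0$. Its action is then at least
\[
ct+\frac{R^2}{2l}+2\alpha l\ge ct+2\alpha\eta r .
\]
Thus $\U_c(t,X^r)-ct\ge2\alpha\min(t,\eta r)$ for small $r$, which contradicts \eqref{FLAT}.
\end{proof}

These data satisfy all the assumptions of \cite[Theorem 3.9]{Mor26}. By Theorem \ref{MAIN}, the only directional solution in this family is $\U_0=\V$.

\section{Conclusion and perspectives}

Under (A1)--(A3), the HJB equation determines the value function of the Mortensen observer among continuous functions bounded from below, provided that the subsolution inequality is tested along each smooth displacement. This covers the total variation and Hellinger distances to an observed density. For the total variation cost, the geometric and Hilbertian formulations do not determine it, even among Lipschitz functions.

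Several questions remain. Our treatment of subsolutions needs a locally bounded cost, which excludes the relative entropy and the $L^2$ distance between densities. We have not considered observations which are only measurable in time. Finally, (A2) is used only in Proposition \ref{ABOVE}, and we do not know whether it can be removed.

\end{document}
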